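\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathbb{F}_2^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}

\begin{document}

\title{The Smallest Union of Hamming Balls Around a Code of Small Distance,
with Bounds on Unequal Error Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on unequal error protection (UEP) codes depend on the volume covered by balls of radius $r$ around $N$ binary words of length $n$ and minimum distance $d$. We study the minimum of this volume. Let $t=\lfloor (d-1)/2\rfloor\ge1$. We determine the minimum within a factor $n^{o(t)}$ for all $N$ and $r$ when $d\le n^{o(1)}$, and within a constant factor when $d$ and $r$ are fixed. For fixed $r>t$ there is a transition when $\log N$ has order $n^{t/r}\log n$. Below this order the balls are almost disjoint for every code, and above it a ball-shaped cluster is optimal up to a constant factor. For UEP codes correcting fixed numbers $t_A>t_B\ge 1$ of errors, the optimal redundancy is $t_A\log n+O(1)$ if the weakly protected message has $O(n^{t_B/t_A}\log n)$ bits, and $t_B\log n+O(1)$ if it has $\Omega(n)$ bits.
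\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Unions of Balls and Unequal Error Protection}

A two-level unequal error protection (UEP) code carries two messages, one of which must survive more errors than the other. The codewords that share a value of the important message form a \emph{cloud}. Each cloud is a code of small distance, and different clouds must be far apart. The space that a cloud takes up is therefore a union of large balls whose centers are only slightly separated.

Linear UEP codes go back to \cite{MW} and were developed in \cite{BK}. Clouds come from superposition coding \cite{Cover}. For distances proportional to the length, \cite{BZZPP} gave upper and lower bounds on the rates of general UEP codes, \cite{Englund} showed that nonlinear codes can outperform linear ones, and \cite{BL} sharpened the converse bounds. Isoperimetry is an established tool in this area. It was used for UEP with feedback in \cite{ACD}. Recently, \cite{RJR} used Harper's theorem \cite{Harper} to settle the case of two clouds with no distance requirement inside a cloud.

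Yao \textit{et al.} \cite{Yao} made the volume of the union of balls the central quantity in their Gilbert--Varshamov (GV) bounds for UEP codes. They compared three upper estimates for it: the union bound, an intersection bound for codewords arranged in a tree, and an enlargement bound for codewords gathered in a ball. Their comparison raises the following question.
\begin{center}
\emph{How small can the union of $N$ balls of radius $r$ be, if their centers have minimum distance $d$?}
\end{center}
For $d=1$ the answer is Harper's theorem. The Euclidean version is studied in \cite{BezL} and is related to the sausage catastrophe of finite packings \cite{HW}. We have not found a treatment in Hamming space for $d\ge3$. Equivalently, the question asks how badly a code of given size and distance can perform against random errors. See \cite{KH} for bounds on this performance in terms of the relative distance alone.

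In this paper we answer the question for small distances. Let $t=\lfloor(d-1)/2\rfloor\ge1$, let $V(r)$ be the volume of a ball of radius $r$, and let $\Phi_r(M)$ be the least size of the $r$-neighborhood of $M$ points. The balls of radius $t$ are disjoint, so for $r\ge t$ the union has at least $\Phi_{r-t}(NV(t))$ points. We show that the true minimum is
\begin{equation}\label{answer}
\min\{NV(r),\ \Phi_{r}(NV(t))\},
\end{equation}
with $r$ in place of $r-t$. This holds within a factor $n^{o(t)}$ for all $N$ and $r$ if $d\le n^{o(1)}$. It holds within a constant factor if $d$ is fixed and either $r$ is fixed or $\log N\ge n^{\Omega(1)}$. For $d\in\{3,4\}$, fixed $r$ and $\log N=o(n)$, we also find the leading constant outside the transition window.

For UEP codes with fixed distances, this gives the optimal redundancy up to an additive constant in two ranges (Theorem \ref{redundancy}). If the weakly protected message is short, lowering its protection saves only a bounded number of bits. If it has positive rate, raising the protection of the other message costs only a bounded number of bits. Between these ranges our bounds on the redundancy do not match. We make no tightness claim for distances proportional to $n$.

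We identify a vector of $\F$ with its support in $[n]=\{1,\dots,n\}$, so that $+$ is symmetric difference and $|x|$ is the weight. We write $d_H$ for the Hamming distance and $B(x,r)$ for a ball, and put
$D^{[r]}:=\bigcup_{x\in D}B(x,r)$ and $V(r):=\sum_{j\le r}\binom nj$.
An $(n,N,d)$ code is a set of $N$ words at pairwise distance at least $d$. The logarithm $\log$ has base $2$, the entropy $H$ is in nats, and $a\vee b=\max\{a,b\}$. Asymptotic statements refer to $n\to\infty$.

Section \ref{sec2} collects definitions and known tools, and Section \ref{sec3} proves the bounds on the union of balls. Section \ref{sec4} applies them to UEP codes and compares the result with linear codes and time-sharing (TS). Section \ref{sec5} tabulates an example, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

We begin with the quantity under study.

\begin{definition}\label{defU}
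Suppose that $d\ge3$ and that an $(n,N,d)$ code exists. Define
\[
U(n,N,d,r):=\min\{|C^{[r]}|: C\text{ is an }(n,N,d)\text{ code}\}.
\]
Put $t=\lfloor(d-1)/2\rfloor$ and $M=NV(t)$, so that $M\le 2^n$. The \emph{cluster radius} $s=s(n,N,t)$ is the largest integer $s\le n$ with $V(s)\le M$.
\end{definition}

Thus $s\ge t$, and $M<V(s+1)$ unless $s=n$. We convert between $N$ and $s$ by the standard estimate
\begin{equation}\label{volume}
(n/k)^k\le V(k)\le (en/k)^k,\qquad 1\le k\le n.
\end{equation}

For $1\le m\le 2^n$, let $\Phi_r(m)$ be the minimum of $|D^{[r]}|$ over all $D\subset\F$ with $|D|=m$. It is nondecreasing in $m$.

\begin{lemma}[Harper's theorem \cite{Harper}, see also \cite{Bol}]\label{harper}
Order $\F$ by weight, and lexicographically within each weight. The initial segment of size $m$ attains $\Phi_r(m)$, and its $r$-neighborhood is again an initial segment. In particular,
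\[
\Phi_r(V(k))=V(k+r),\qquad \Phi_{a+b}(m)=\Phi_b(\Phi_a(m)).
\]
\end{lemma}

The next lemma is elementary and is proved in the Appendix.

\begin{lemma}\label{elem}
The following estimates hold.
\begin{enumerate}
\item $\Phi_r(m)/m\le 3\,\Phi_r(m')/m'$ for $1\le m'\le m\le 2^n$.
\item $V(k+1)/V(k)\le (n+1)/(k+1)$ for $k\le n$, and $V(k)\le2\binom nk$ for $k\le n/3$.
\item If $k\le n$ and $V(k)\le m$, then
\begin{equation}\label{phi1}
\Phi_r(m)\le 3m\left(\frac{n+1}{k+1}\right)^r .
\end{equation}
If also $k+r\le n/3$, then
\begin{equation}\label{phi2}
\Phi_r(m)\le 6m\binom nr\Big/\binom{k+r}{r}.
\end{equation}
\end{enumerate}
\end{lemma}

We use three classical families of codes.

\begin{lemma}\label{codes}
The following codes exist.
\begin{enumerate}
\item (Shortened extended BCH codes \cite{MS}.) For all $n,t\ge1$, a code of length $n$ and distance $2t+2$ with at least $2^{n-1}/(2n)^t$ words.
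\item (Graham--Sloane \cite{GS}.) For all $w\le n$, a code of distance $4$ with at least $\binom nw/n$ words, all of weight $w$.
\item (Preparata codes \cite{MS}.) For $n=4^j$ with $j\ge2$, a code of distance $6$ with $2^n/n^2$ words, all of even weight.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec3}

In Section \ref{3A} we prove a lower bound on $|C^{[r]}|$ for every code (Theorem \ref{finite}). Its main ingredient is Proposition \ref{local}, which says that any small set behaves locally like a set of low-weight words. Section \ref{3B} matches the bound for fixed $d$ and $r$ (Theorem \ref{fixed}). Section \ref{3C} treats arbitrary radii and slowly growing distances (Theorem \ref{all}).

\subsection{Converse Bound for the Union of Balls}\label{3A}

Suppose that all codewords have the same small weight. If adding $r$ ones to $c$ gives a word that also lies above $c'$, then $c'$ is obtained by deleting ones of $c$ or some of the added ones. There are few ways to do this. A general code has no common center, but the next proposition supplies a small set $S$ that plays the role of the support of $c$.

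For $1\le r\le n$ and real $0<\sigma\le n$, put
\begin{equation}\label{eps}
\epsilon=\epsilon(n,N,r,\sigma):=\frac{6rN^{1/\sigma}}{n}\left(1+\ln N+\sigma\ln\frac{en}{\sigma}\right).
\end{equation}

\begin{proposition}\label{local}
Let $C\subset\F$ be any set of size $N\ge1$. There is a random pair $(X,S)$, with $X$ uniform on $C$ and $S\subset[n]$, and a family $\mathcal G(c,S)$ of $r$-subsets of $[n]$ for each of its values, such that:
\begin{enumerate}
\item[(i)] $\E|S|\le\sigma$.
\item[(ii)] If $I\in\mathcal G(c,S)$, $I'\in\mathcal G(c',S')$ and $c+I=c'+I'$, then $I'\setminus I\subset S$.
\item[(iii)] $\E|\mathcal G(X,S)|\ge(1-\epsilon)\binom nr$.
\end{enumerate}
\end{proposition}

\pf
\emph{Step 1: a variational problem.}
For $0<\theta\le1/2$, let $p=\theta/(1+\theta)$ and $\mu_\theta(L)=\theta^{|L|}/(1+\theta)^n$. This is the law of a set containing each coordinate independently with probability $p$. Consider all random pairs $(X,L)$ with $X$ uniform on $C$ and $L\subset[n]$. Put
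\[
Y=X+L,\qquad F=H(Y)+\E\ln\mu_\theta(L).
\]
Since $H(Y)\le\ln N+H(L)$ and $H(L)+\E\ln\mu_\theta(L)\le0$, we have $F\le\ln N$. If $L$ has law $\mu_\theta$ and is independent of $X$, then $H(Y)\ge H(L)$, so $F\ge0$.

Choose $\theta$ and the law of $(X,L)$ to maximize $F+\sigma\ln\theta$. A maximizer exists, because this function is continuous and tends uniformly to $-\infty$ as $\theta\to0$. Comparison with independent noise, first at $\theta$ and then at $1/2$, gives $F\ge0$ and $\ln N+\sigma\ln\theta\ge\sigma\ln\frac12$. Since $\theta$ may be decreased, the derivative of the objective with respect to $\ln\theta$ is nonnegative. Using $p\ge2\theta/3$, we obtain
\begin{equation}\label{opt}
F\ge0,\qquad p\ge\tfrac13N^{-1/\sigma},\qquad \E|L|\ge pn-\sigma .
\end{equation}

\emph{Step 2: the optimal law.}
Let $\nu$ be the law of $Y$, and suppose that $\Pr(X=c,Y=y)>0$. Move a small mass $\xi$ from $(c,y)$ to $(c,y')$. If $\nu(y')=0$, then $F$ increases by $\xi\ln(1/\xi)-O(\xi)$, which is impossible. So $\nu>0$ everywhere, and the change in $F$ is
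\[
\xi\ln\frac{\nu(y)\,\theta^{-d_H(c,y)}}{\nu(y')\,\theta^{-d_H(c,y')}}+o(\xi).
\]
Hence $y$ minimizes $\nu(y)\theta^{-d_H(c,y)}$. Call the minimum $\pi_c$, and say that $c$ \emph{owns} $y$ if $\nu(y)=\pi_c\theta^{d_H(c,y)}$. Then $X$ owns $Y$ almost surely. As $\nu>0$, every point has an owner, and so
\[
\nu(y)=\max_{c\in C}\pi_c\theta^{d_H(c,y)}.
\]
In particular, $\nu(y+\{i\})\le\nu(y)/\theta$ for all $y$ and $i$. Define
\[
\Delta(y):=\{i\in[n]:\nu(y+\{i\})=\nu(y)/\theta\}.
\]
If $c$ owns $y$ and $i\in y+c$, then $\nu(y+\{i\})\ge\pi_c\theta^{d_H(c,y)-1}=\nu(y)/\theta$. Equality must hold, so $i\in\Delta(y)$ and $c$ owns $y+\{i\}$. By induction,
\begin{equation}\label{down}
c\text{ owns }c+L\ \Longrightarrow\ L\subset\Delta(c+L),\text{ and } c\text{ owns }c+I\text{ for all }I\subset L .
\end{equation}
Now set $S:=\Delta(Y)\setminus L$. Let $\mathcal L(c,S)$ be the support of $L$ given the value $(c,S)$. Let $\mathcal G(c,S)$ consist of all $r$-subsets of members of $\mathcal L(c,S)$.

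\emph{Step 3: proof of (i).}
Fix $i$. On each edge $\{y,y+\{i\}\}$, at most one endpoint $z$ has $i\in\Delta(z)$. Such an endpoint carries the fraction $\theta/(1+\theta)=p$ of the $\nu$-mass of the edge. Thus $\Pr(i\in\Delta(Y))\le p$. By \eqref{down} and \eqref{opt},
\[
\E|S|=\E|\Delta(Y)|-\E|L|\le pn-\E|L|\le\sigma .
\]

\emph{Step 4: proof of (ii).}
By \eqref{down}, both $c$ and $c'$ own the point $c+I=c'+I'$. It is at distance $r$ from each, so $\pi_c=\pi_{c'}$. Choose $L\in\mathcal L(c,S)$ containing $I$, and let $y=c+L$. From
\[
\pi_c\theta^{|L|}=\nu(y)\ge\pi_{c'}\theta^{d_H(c',y)}
\]
we get $d_H(c',y)\ge|L|$. On the other hand, $y+c'=I'+(L\setminus I)$ and $|I'|+|L\setminus I|=|L|$. Therefore $I'$ is disjoint from $L\setminus I$, and $c'$ owns $y$. Applying \eqref{down} to $c'$ gives $I'\subset\Delta(y)$. Hence $I'\setminus I\subset\Delta(y)\setminus L=S$.

\emph{Step 5: proof of (iii).}
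A law supported on $\mathcal L$ has relative entropy at least $-\ln\mu_\theta(\mathcal L)$ with respect to $\mu_\theta$. Apply this to the conditional laws of $L$, and use $F\ge0$:
\begin{align}
-\E\ln\mu_\theta(\mathcal L(X,S))
&\le-\E\ln\mu_\theta(L)-H(L\mid X,S)\le H(Y)-H(Y\mid X,S)\notag\\
&\le H(X)+H(S)\le\ln N+\sigma\ln\frac{en}{\sigma}.\label{KL}
\end{align}
The last step uses (i), together with subadditivity and concavity of entropy.

Fix $(c,S)$ and write $|\mathcal G(c,S)|=(1-u)\binom nr$. A uniform $\ell$-set can be generated by drawing $\lfloor \ell/r\rfloor$ independent uniform $r$-sets and completing their union uniformly to size $\ell$. If the result lies in $\mathcal L(c,S)$, then all the $r$-sets drawn lie in $\mathcal G(c,S)$. The latter event has probability $(1-u)^{\lfloor \ell/r\rfloor}\le e^{1-u\ell/r}$. Averaging over a binomial $\ell$ gives
\[
\mu_\theta(\mathcal L(c,S))\le e\left(1-p(1-e^{-u/r})\right)^n\le\exp\left(1-\frac{pnu}{2r}\right),
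\]
since $1-e^{-x}\ge x/2$ on $[0,1]$. Together with \eqref{KL} and the bound on $p$ in \eqref{opt}, this gives $\E u\le\epsilon$.
\e

\begin{remark}
Several ingredients of this proof are borrowed. Differentiation in the noise parameter is the Margulis--Russo method, applied to decoding regions in \cite{TZ}. Optimization over the output law appears in the minimax converse \cite{Pol}. The comparison of $r$-sets with larger sets is the sprinkling argument of \cite{BT}.
\end{remark}

We now bring in the minimum distance.

\begin{theorem}\label{finite}
Let $C$ be an $(n,N,d)$ code, $1\le r\le n$ and $0<\sigma\le n$. Put $\gamma=1/\binom{n-r+t}{t}$, and suppose that $\epsilon\le1$ in \eqref{eps}. Then
\begin{equation}\label{holder}
|C^{[r]}|\ge N\binom nr\frac{(1-\epsilon)^{r+1}}{\left(1+(\gamma/r!)^{1/r}(\sigma+r)\right)^r}.
\end{equation}
Moreover, for every integer $k\ge0$,
\begin{equation}\label{markov}
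|C^{[r]}|\ge N\binom nr\frac{\left((1-\epsilon-\frac{\sigma}{k+1})\vee0\right)^2}{1+\gamma\binom{k+r}{r}}.
\end{equation}
\end{theorem}

\pf
Fix $c\in C$ and $S\subset[n]$. We first count the pairs $(I,c')$ such that $|I|=r$, $c'\in C$, and $I':=c+c'+I$ satisfies $|I'|=r$ and $I'\setminus I\subset S$.

There are $\binom nr$ pairs with $c'=c$. Otherwise put $J=I'\setminus I$ and $K=I\setminus I'$. Then $c'=c+J+K$ and $|J|=|K|=j$, where $t<j\le r$. There are $\binom{|S|}{j}$ choices of $J$. For fixed $J$, the possible sets $K$ have pairwise distance greater than $2t$, so no two of them share $j-t$ elements. As in Johnson's bound, their number is at most
\[
\binom{n}{j-t}\Big/\binom jt=\binom nj\Big/\binom{n-j+t}{t}\le\gamma\binom nj .
\]
Each $K$ extends to at most $\binom{n-j}{r-j}$ sets $I$, and $\binom nj\binom{n-j}{r-j}=\binom nr\binom rj$. By Vandermonde's identity, the number of pairs is at most $\binom nr\Gamma$, where
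\[
\Gamma:=1+\gamma\binom{|S|+r}{r}.
\]

Now take $(X,S)$ from Proposition \ref{local}. Define the random set $Z=\{X+I:I\in\mathcal G(X,S)\}$, and put
\[
v=|Z|\Big/\binom nr,\qquad g=v/\Gamma,\qquad f(y)=\E\left[g\,\mathbf 1\{y\in Z\}\right].
\]
The function $f$ is supported on $C^{[r]}$, and $\sum_yf(y)=\binom nr\E[v^2/\Gamma]$. Let primes denote an independent copy. Since $X'$ is uniform on $C$, property (ii) and the count above give
$\E[\,|Z\cap Z'|\mid X,S\,]\le\binom nr\Gamma/N$.
By symmetry and $2gg'\le g^2+g'^2$,
\[
\sum_yf(y)^2=\E\left[gg'|Z\cap Z'|\right]\le\E\left[g^2|Z\cap Z'|\right]\le\frac1N\binom nr\E[v^2/\Gamma].
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{core}
|C^{[r]}|\ge N\binom nr\E[v^2/\Gamma].
\end{equation}

Let $b=1+(\gamma/r!)^{1/r}(|S|+r)$, so that $\Gamma\le b^r$. Since $v\le1$, H\"older's inequality gives
\[
\E[v^2/\Gamma]\ge\E[v^{r+1}/b^r]\ge(\E v)^{r+1}/(\E b)^r .
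\]
With (i) and (iii), this proves \eqref{holder}. For \eqref{markov}, Markov's inequality gives $\E[v\mathbf 1\{|S|\le k\}]\ge1-\epsilon-\sigma/(k+1)$. Restrict the expectation in \eqref{core} to $|S|\le k$ and apply Jensen's inequality.
\e

\subsection{Fixed Distance and Radius}\label{3B}

Write $W_r:=\min\{NV(r),\Phi_r(M)\}$ for the quantity \eqref{answer}. The upper bound comes from the Bassalygo--Elias averaging argument. It is the enlargement bound of \cite{Yao}, with a BCH code in place of a greedy code and an initial segment in place of a ball.

\begin{proposition}\label{upper}
For all parameters as in Definition \ref{defU} with $d\le n$, we have $U(n,N,d,r)\le 6(2t)^t\,W_r$.
\end{proposition}

\pf
Clearly $U\le NV(r)$. Let $\kappa=2(2t)^t$. If $\kappa M>2^n$, then $U\le2^n\le\kappa\Phi_r(M)$. Otherwise let $D$ be the initial segment of size $\kappa M$. By \eqref{volume}, a uniformly random translate of the BCH code in Lemma \ref{codes} has on average at least
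\[
\frac{\kappa M}{2(2n)^t}=NV(t)(t/n)^t\ge N
\]
words in $D$. Thus $D$ contains an $(n,N,d)$ code, and Lemma \ref{elem} gives $U\le\Phi_r(\kappa M)\le3\kappa\Phi_r(M)$.
\e

\begin{theorem}\label{fixed}
Fix $d\ge3$ and $r>t$. Let $s$ be the cluster radius, and put
\[
\lambda:=\binom{s+r}{r}\Big/\binom nt .
\]
\begin{enumerate}
\item Uniformly in $N$,
\[
U(n,N,d,r)=\Theta\left(\frac{NV(r)}{1+\lambda}\right)=\Theta(W_r).
\]
\item If $\lambda\to0$, then $U(n,N,d,r)=(1-o(1))NV(r)$.
\item If $\lambda\to\infty$ and $s=o(n)$, then $U(n,N,d,r)\ge(1-o(1))NV(r)/\lambda$. This is an asymptotic equality if $d\in\{3,4\}$, and also if $d\in\{5,6\}$ and $n$ runs through powers of $4$.
\end{enumerate}
\end{theorem}

\pf
Let $x=(s+1)/n$ and suppose first that $x\le1/2$. Fix $0<\eta\le1$ and apply \eqref{holder} with $\sigma=(1+\eta)(s+1)$. By \eqref{volume}, $N\le(e/x)^{s+1}$, so
\[
\epsilon\le24\,r\,x\,(e/x)^{1/(1+\eta)}\ln(e/x).
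\]
This tends to $0$ as $x\to0$. Also $\gamma(\sigma+r)^r/r!=O(\lambda)$, and this quantity equals $(1+o(1))(1+\eta)^r\lambda$ if $s\to\infty$. Since $\lambda\to0$ implies $x\to0$, part 2 follows. Since $\lambda\to\infty$ implies $s\to\infty$ and $\eta$ is arbitrary, the inequality in part 3 follows too.

Taking $\eta=1$, we obtain $U=\Omega(NV(r)/(1+\lambda))$ whenever $x$ is below a suitable constant $x_0>0$. If $x\ge x_0$, then $NV(r)/\lambda=O(NV(t))$, and the same estimate follows from $U\ge NV(t)$. In the other direction, \eqref{phi1} with $k=s$ gives
\begin{equation}\label{philambda}
\Phi_r(M)=O(NV(r)/\lambda).
\end{equation}
Hence $W_r=O(NV(r)/(1+\lambda))$, and Proposition \ref{upper} completes part 1.

It remains to construct codes for part 3, where now $t\in\{1,2\}$. Let $w=s-1$. There is a code $C_0$ of distance $2t+2$ with $N_0=\lceil t!\binom nw/n^t\rceil$ words, all of weight $w$. For $t=1$ this is in Lemma \ref{codes}. For $t=2$, translate the Preparata code by a uniformly random vector whose weight has the parity of $w$. Each word of weight $w$ then lies in the translate with probability $2/n^2$.

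Since $V(s)\le NV(t)<V(s+1)$, $s\to\infty$ and $s=o(n)$, we have $N/N_0\to\infty$ and $N/N_0=O(n^2)$. The GV bound provides $\lceil N/N_0\rceil$ points at pairwise distance at least $2s+d$. The translates of $C_0$ by these points contain an $(n,N,d)$ code. Therefore
\[
U\le\left\lceil\frac N{N_0}\right\rceil V(w+r)\sim N\binom nt\left(\frac ns\right)^r\sim\frac{NV(r)}{\lambda}.
\]
\e

Suppose that a uniform codeword is corrupted by a uniform error from $B(0,r)$. The best decoder succeeds with probability exactly $|C^{[r]}|/(NV(r))$. Moreover, \eqref{volume} gives $\log V(\lfloor an^{t/r}\rfloor)\sim a(1-t/r)n^{t/r}\log n$ for each fixed $a>0$. Theorem \ref{fixed} therefore has the following consequence.

\begin{corollary}\label{random}
Fix $d\ge3$ and $r>t$. If $\log N=o(n^{t/r}\log n)$, then every $(n,N,d)$ code corrects such an error with probability $1-o(1)$. If $\log N/(n^{t/r}\log n)\to\infty$ and $(n,N,d)$ codes exist, then for some of them every decoder succeeds with probability $o(1)$.
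\end{corollary}

\begin{remark}
Linear codes do not show this transition. In a linear code of dimension $k$, errors outside an information set are always distinguishable from one another. So $|C^{[r]}|\ge N\binom{n-k}{r}\sim NV(r)$ whenever $k=o(n)$ and $r$ is fixed.
\end{remark}

\subsection{Arbitrary Radius}\label{3C}

For larger $r$, we apply Theorem \ref{finite} at the radius where overlap begins and use Harper's theorem from there on.

\begin{theorem}\label{all}
The following hold uniformly in $0\le r\le n$.
\begin{enumerate}
\item Fix $d\ge3$ and $0<\beta\le1$. Then $U(n,N,d,r)=\Theta(W_r)$, uniformly over $\log N\ge n^\beta$.
\item If $3\le d\le n^{o(1)}$, then $n^{-o(t)}W_r\le U(n,N,d,r)\le n^{o(t)}W_r$, uniformly in $N$.
\end{enumerate}
\end{theorem}

\pf
The upper bounds follow from Proposition \ref{upper}. Let $C$ be an $(n,N,d)$ code. If $r\le t$, then $|C^{[r]}|=NV(r)$, so assume $r>t$. For $q\le r$ we have $|C^{[r]}|\ge\Phi_{r-q}(|C^{[q]}|)$. Lemmas \ref{harper} and \ref{elem} therefore show that, for $0<\alpha\le1$,
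\begin{equation}\label{propagate}
|C^{[q]}|\ge\alpha\,\Phi_q(M)\ \Longrightarrow\ |C^{[r]}|\ge\frac\alpha3\,\Phi_r(M).
\end{equation}

For part 1, let $q=\lceil2t/\beta\rceil$. Theorem \ref{fixed} covers $r\le q$. For large $n$ we have $s\ge n^{\beta/2}$, so $\lambda=\Omega(1)$ at radius $q$. Theorem \ref{fixed} and \eqref{philambda} give $|C^{[q]}|=\Omega(\Phi_q(M))$, and \eqref{propagate} covers $r>q$.

For part 2, fix $0<\eta<1$. We show that $|C^{[r]}|\ge\frac13n^{-8\eta t}W_r$ for all large $n$.

\emph{Step 1: large $s+r$.}
Let $j=\min\{s+r-t,n\}$. Since $t\le s,r\le n$, we have $j\ge(s+r)/2$. Lemma \ref{harper} gives $|C^{[r]}|\ge\Phi_{r-t}(M)\ge V(j)$. By \eqref{phi1},
\[
\Phi_r(M)=\Phi_t(\Phi_{r-t}(M))\le3\left(\frac{2n}{s+r}\right)^t|C^{[r]}| .
\]
This suffices if $s+r>n^{1-\eta}$. From now on assume $s+r\le n^{1-\eta}\le n/3$.

\emph{Step 2: the radius where overlap begins.}
Let $q$ be the least integer in $[1,r]$ with $NV(q)\ge n^{-\eta}\Phi_q(M)$, and let $q=r$ if there is none. Then
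\begin{equation}\label{before}
NV(q-1)<n^{-\eta}\,\Phi_{q-1}(M).
\end{equation}
For $q\ge2$ this holds by the choice of $q$, and for $q=1$ it holds because $V(t)>n$.

Combining \eqref{before} with \eqref{phi2} gives $\binom{s+q-1}{s}<6V(t)$. Since $\binom{a+b}{a}\ge2^{\min\{a,b\}}$, it follows that
\begin{equation}\label{small}
\min\{s,q\}\le1+\log(6V(t))=n^{o(1)},\qquad \binom{s+q}{q}\le6nV(t)\le n^{3t}.
\end{equation}
Also $\Phi_{q-1}(M)\le V(s+q)$, because $M<V(s+1)$. So \eqref{before} and Lemma \ref{elem} give
\begin{equation}\label{Nbound}
N\le n^{-\eta}\prod_{i=q}^{s+q}\frac{n+1}{i}\le n^{-\eta}Q^{s+1},\qquad Q:=\frac{e(n+1)}{s+q}\ge n^\eta .
\end{equation}
Here we used that the geometric mean of $q,\dots,s+q$ is at least that of $1,\dots,s+q$, which is at least $(s+q)/e$.

\emph{Step 3: the choice of $\sigma$.}
Define
\[
k+1=\lfloor(1+\eta)(s+1)\rfloor,\qquad \delta=\eta^2/12,\qquad \sigma=(1-\delta)(k+1).
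\]
We claim that $N^{1/(k+1)}\le Qn^{-\eta^2/3}$. If $s+1\le2/\eta$, then \eqref{Nbound} gives $N^{1/(k+1)}\le N^{1/(s+1)}\le Qn^{-\eta^2/2}$. Otherwise $k+1\ge(1+\eta/2)(s+1)$, so $N^{1/(k+1)}\le Q^{1-\eta/(2+\eta)}\le Qn^{-\eta^2/3}$. This proves the claim.

In particular $N^{1/(k+1)}\le n$ for large $n$. Since $1/(1-\delta)\le1+2\delta$, we get $N^{1/\sigma}\le Qn^{-\eta^2/6}$. The bracket in \eqref{eps} is $O(s\ln n)$. Therefore, by \eqref{small},
\[
\epsilon(n,N,q,\sigma)=O\left(\frac{qs}{s+q}\,n^{-\eta^2/6}\ln n\right)=o(1).
\]

\emph{Step 4: conclusion.}
Apply \eqref{markov} at radius $q$. The squared factor is at least $\delta^2/4$ for large $n$. As $s\le k\le(1+2\eta)s$, Bernoulli's inequality and \eqref{small} give
\[
\binom{k+q}{q}=\prod_{i=1}^q\left(1+\frac ki\right)\le\binom{s+q}{q}^{k/s}\le n^{6\eta t}\binom{s+q}{q}.
\]
Also $1/\gamma=\binom{n-q+t}{t}\ge2^{-t}\binom nt\ge2^{-t-1}V(t)$. By \eqref{phi2}, the denominator in \eqref{markov} is then at most
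\[
1+2^{t+4}n^{6\eta t}\,N\binom nq\Big/\Phi_q(M).
\]
Hence $|C^{[q]}|\ge n^{-7\eta t}W_q$ for large $n$. If $q=r$, we are done. If $q<r$, then $W_q\ge n^{-\eta}\Phi_q(M)$ by the choice of $q$, and \eqref{propagate} finishes the proof.
\e

\section{Comparison between UEP, Linear UEP and Time-sharing}\label{sec4}

\subsection{Redundancy of UEP codes}

An $(n,A,B,d_A,d_B)$-UEP code with $d_A>d_B$ consists of $A$ clouds. Each cloud is an $(n,B,d_B)$ code, and words in different clouds are at distance at least $d_A$. This is the two-level notion of \cite{Yao}, with the distances read as lower bounds. Its redundancy is $n-\log(AB)$.

Let $d_A=2t_A+1$ and $d_B=2t_B+1$, with $t_A>t_B\ge1$. Assume that an $(n,B,d_B)$ code exists. Let $A^*$ be the largest possible $A$, and let $\varrho=n-\log(A^*B)$. The function $U$ plays the part that the volume of a ball plays in the Hamming and GV bounds.

\begin{proposition}\label{sandwich}
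We have $A^*\le2^n/U(n,B,d_B,t_A)$. If an $(n,2B,d_B)$ code exists, then also
\[
A^*\ge2^{n-1}/U(n,2B,d_B,2t_A).
\]
\end{proposition}

\pf
The $t_A$-neighborhoods of the clouds are disjoint, which gives the first bound. For the second, let $C$ attain $U'=U(n,2B,d_B,2t_A)$. Suppose that $j\le2^{n-1}/U'$ clouds have been chosen, each inside a translate of $C$. Their $2t_A$-neighborhoods cover at most half of $\F$. By averaging, some translate of $C$ has at least $B$ uncovered words, and we take $B$ of them as the next cloud.
\e

\begin{theorem}\label{redundancy}
Fix $t_A>t_B\ge1$ and let $s=s(n,B,t_B)$. Uniformly in $B$,
\begin{align}
\varrho&\ge\min\left\{t_A\log n,\ t_B\log n+t_A\log\frac ns\right\}-O(1),\label{lowerred}\\
\varrho&\le\min\left\{t_A\log n,\ t_B\log n+2t_A\log\frac ns\right\}+O(1).\label{upperred}
\end{align}
In particular:
\begin{enumerate}
\item If $\log B=O(n^{t_B/t_A}\log n)$, then $\varrho=t_A\log n+O(1)$.
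\item If $\log B=\Omega(n)$, then $\varrho=t_B\log n+O(1)$.
\end{enumerate}
\end{theorem}

\pf
Theorem \ref{fixed} with $r=t_A$ has $\lambda=\Theta(s^{t_A}/n^{t_B})$. Together with Proposition \ref{sandwich}, this gives \eqref{lowerred}.

If an $(n,2B,d_B)$ code exists, then Proposition \ref{upper} and \eqref{phi1} give
\[
U(n,2B,d_B,2t_A)=O\left(Bn^{t_B}(n/s)^{2t_A}\right).
\]
Proposition \ref{sandwich} then yields the second term of \eqref{upperred}. If no such code exists, then $2B>2^{n-1}/(2n)^{t_B}$ by Lemma \ref{codes}, and $A^*\ge1$ already gives $\varrho\le t_B\log n+O(1)$.

For the first term of \eqref{upperred}, take the BCH code of distance at least $d_A$. If it has at least $B$ words, split it into clouds of size $B$, discarding at most half of it. Otherwise $s=\Omega(n)$, and the second term is the smaller one for large $n$.

Finally, \eqref{volume} gives $s=O(n^{t_B/t_A})$ in case 1 and $s=\Omega(n)$ in case 2.
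\e

In case 1, equal protection by a BCH code is optimal up to $O(1)$ bits among all UEP codes, linear or not. This rests on Theorem \ref{finite}. Case 2 needs only the elementary upper bounds and the classical idea of ball-shaped clouds \cite{Cover,BZZPP}, although we have not found it stated.

\begin{remark}
If $\log B=o(n^{t_B/t_A}\log n)$, then part 2 of Theorem \ref{fixed} gives $A^*B\le(1+o(1))2^n/V(t_A)$. This is the Hamming bound for a code in which \emph{both} messages have distance $d_A$. For $(d_A,d_B)=(5,3)$ and $n=4^j-1$, the punctured Preparata codes attain it asymptotically.
\end{remark}

\subsection{Linear codes and time-sharing}

A TS code encodes the two messages separately on disjoint sets of coordinates. In a linear UEP code the encoder is linear, so the clouds are cosets of one subspace. The following consequences of the Hamming bound are standard.

\begin{proposition}\label{linear}
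Fix $t_A>t_B\ge1$, and suppose that $\log A$ and $\log B$ are both $\Omega(n)$. Every TS code has redundancy at least $(t_A+t_B)\log n-O(1)$. Every linear UEP code has redundancy at least $t_A\log n-O(1)$.
\end{proposition}

\pf
Both blocks of a TS code have length $\Omega(n)$, and we apply the Hamming bound to each. In a linear code, each cloud has exactly one word that vanishes on a fixed information set of the subspace. These $A$ words form a code of distance $d_A$ and length $n-\log B\ge\log A$. The Hamming bound for this code gives the claim.
\e

Thus, when both messages have positive rate, the optimal redundancy is $t_B\log n+O(1)$. It is smaller than that of every TS code by at least $t_A\log n-O(1)$ bits, and smaller than that of every linear code by at least $(t_A-t_B)\log n-O(1)$ bits.

\section{Numerical Comparison}\label{sec5}

Table \ref{table} compares the bounds for $d=3$ and $r=3$, with $\log N=n^{\beta+o(1)}$ and hence $s=n^{\beta+o(1)}$. In the last column $\log N=n/2$. In the first four rows, an entry $a$ means that the quantity is $Nn^{a+o(1)}$. The entries are evaluated from the formulas.

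The intersection bound of \cite{Yao} subtracts from $NV(r)$ the volume of $N-1$ pairwise intersections. Each has volume $O(n^{r-t-1})$, so this bound has the same exponent as the union bound. The enlargement bound of \cite{Yao} is $V(r_V+r)$, where $r_V$ is the least integer with $V(r_V)>(N-1)V(d-1)$. Its row ignores the rounding of $r_V$, which can only increase the exponent.

\begin{table}[h]
\centering
\caption{Exponents of the Bounds}\label{table}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\beta$ & $1/4$ & $1/3$ & $1/2$ & $2/3$ & $5/6$ & $1$\\ \hline\hline
Union and intersection bounds \cite{Yao} & $3$ & $3$ & $3$ & $3$ & $3$ & $3$\\ \hline
Enlargement bound \cite{Yao} & $17/4$ & $4$ & $7/2$ & $3$ & $5/2$ & $2$\\ \hline
True minimum $U$ (Theorem \ref{fixed}) & $3$ & $3$ & $5/2$ & $2$ & $3/2$ & $1$\\ \hline
Lower bound $\Phi_{r-t}(M)$ from Harper's theorem & $5/2$ & $7/3$ & $2$ & $5/3$ & $4/3$ & $1$\\ \hline\hline
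Upper bound \eqref{upperred} on $\varrho/\log n$ & $3$ & $3$ & $3$ & $3$ & $2$ & $1$\\ \hline
\end{tabular}
\end{table}

The last row refers to UEP codes with $(d_A,d_B)=(7,3)$ and $B=N$. For these codes, the third row is also the converse \eqref{lowerred} on $\varrho/\log n$, and the fourth is the converse obtained from Harper's theorem alone. The two-level GV bound \cite[Corollary 3.1]{Yao} gives the value $6$ in every column.

\section{Conclusion}\label{sec6}

For $3\le d\le n^{o(1)}$, the smallest union of balls around a code is $\min\{NV(r),\Phi_r(NV(t))\}$ up to a factor $n^{o(t)}$. The factor is a constant when $d$ is fixed and either $r$ is fixed or $\log N\ge n^{\Omega(1)}$. For fixed distances, this determines the redundancy of two-level UEP codes up to $O(1)$ when the weakly protected message is short or has positive rate.

Three questions remain open. The first is whether the factor is a constant for fixed $d$ and all $N$ and $r$. The second is the leading constant in the window $\lambda=\Theta(1)$. The third is the gap between \eqref{lowerred} and \eqref{upperred}. Both volumes in Proposition \ref{sandwich} are now known up to constant factors, so closing this gap requires new information on how clouds can be packed.

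\appendix[Proof of Lemma \ref{elem}]

1) If $m>2^{n-1}$, then $\Phi_r(m)/m<2$, while $\Phi_r(m')/m'\ge1$. Otherwise let $D$ attain $\Phi_r(m')$. As long as a union of translates of $D$ has fewer than $m$ points, averaging shows that some further translate adds at least $m'/2$ points. So at most $\lceil2m/m'\rceil\le3m/m'$ translates cover $m$ points. The $r$-neighborhood of these points has size at most $(3m/m')\Phi_r(m')$.

2) We have $V(k+1)/V(k)\le1+\binom n{k+1}/\binom nk=(n+1)/(k+1)$. For $1\le j\le n/3$ we have $\binom n{j-1}\le\frac12\binom nj$, and summing a geometric series gives the second estimate.

3) By part 1 and Lemma \ref{harper}, $\Phi_r(m)\le3mV(k+r)/V(k)$. Part 2, with $V(j)=2^n$ for $j\ge n$, now gives \eqref{phi1}. If $k+r\le n/3$, then
\[
\frac{V(k+r)}{V(k)}\le2\binom n{k+r}\Big/\binom nk=2\binom{n-k}{r}\Big/\binom{k+r}{r},
\]
which gives \eqref{phi2}.
\e

\end{document}
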